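# A Constant-Gap Proof of the Optimality of Finite-Order Pathwise Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-order pathwise weight turns one discrete sample into a gradient estimate that is unbiased for polynomials of degree at most $D$. He and Wu (2026) showed that one polynomial weight has smaller norm and variance than every other such weight. We prove their theorem by expanding a single difference of squares and making three substitutions. The same argument covers auxiliary randomness, singular Gram matrices and one-hot categorical variables. Combined with a generating function, it also gives the Poisson, Binomial and Negative-Binomial weights and their variances at every order, without solving a linear system. The principle is classical least squares and the original scalar proof is already short, so the gain there is modest. It is larger for the categorical result and the closed forms.

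## 1 Introduction

A pathwise gradient estimator multiplies the derivative $f'(Z)$ of a downstream function by a weight $w$. When $Z$ is discrete, there is in general no weight that makes this product unbiased for all smooth $f$. He and Wu (2026) therefore ask for unbiasedness only on polynomials of degree at most $D$. Their main result identifies a weight, Fini-$D$, that is the unique best choice in both norm and variance.

Their argument has four steps. It projects onto polynomials to find the form of a minimizer, solves the normal equations, applies Pythagoras' theorem to the residual, and converts the norm identity into a variance identity. Auxiliary randomness is handled by a separate three-term orthogonal decomposition. Categorical variables are handled by introducing a weighted inner product and computing an adjoint and a normal operator. Can one calculation replace all of these?

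We use the following observation. Given two unbiased weights, the gap between their squared distances to a polynomial of degree below $D$ is the same for every such polynomial. The norm gap, the variance gap and the squared residual are three values of this constant.

**Contributions:**

- **A proof with one expansion:** We prove the full optimality theorem without a projection step or a separate variance argument (§3).
- **Fewer hypotheses:** The proof allows randomized weights and singular Gram matrices. The Rao–Blackwell decomposition follows in one line (§4, Appendix A).
- **Categorical variables without adjoints:** Optimality reduces to the symmetry of an explicit array (§4, Appendix B).
- **Closed forms at every order:** One power series replaces the moment calculations and matrix inversions for three count families (§4, Appendix C).

## 2 Background

### 2.1 Exact Weights

Fix an order $D\ge1$ and a value of the scalar parameter $\theta$, and let $Z\sim p_\theta$ be real valued. As in He and Wu, assume that $\mathbb E Z^{2D-2}<\infty$ and that the first $D$ moments are differentiable in $\theta$. Write

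$$
v=(1,Z,\dots,Z^{D-1})^\top,\qquad G=\mathbb E[vv^\top],\qquad b_d=\tfrac1d\,\partial_\theta\mathbb E Z^d\quad(1\le d\le D).
$$

Let $V_D$ be the span of the entries of $v$, and let $\|w\|^2=\mathbb E w^2$. We identify random variables that agree almost surely.

A *weight* is a square-integrable random variable $w$ defined jointly with $Z$. It need not be a function of $Z$. It is *exact* if $\mathbb E[wf'(Z)]=\partial_\theta\mathbb E f(Z)$ for all polynomials $f$ of degree at most $D$. Testing on monomials shows that this is the condition

$$
\mathbb E[wv]=b. \tag{1}
$$

Its first coordinate says that every exact weight has mean $b_1$.

### 2.2 The Optimality Theorem

The following statement combines Propositions 4.1 and B.1 of He and Wu, which concern weights that are functions of $Z$.

**Theorem 2.1.** *Let $G$ be nonsingular and put $w_D^\star=v^\top G^{-1}b$. Then $w_D^\star$ is exact. For every exact weight $w$, the residual $r=w-w_D^\star$ is orthogonal to $V_D$, and*

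$$
\|w\|^2-\|w_D^\star\|^2\;=\;\operatorname{Var}w-\operatorname{Var}w_D^\star\;=\;\|r\|^2. \tag{2}
$$

*In particular, $w_D^\star$ is the only exact weight of least norm and the only exact weight of least variance.*

## 3 The Constant-Gap Proof

**Proof of Theorem 2.1.** Since $\mathbb E[vw_D^\star]=GG^{-1}b=b$, the weight $w_D^\star$ is exact and $\mathbb E[rv]=b-b=0$. Hence, for every $q\in V_D$,

$$
\boxed{\;\|w-q\|^2-\|w_D^\star-q\|^2=\|w\|^2-\|w_D^\star\|^2-2\,\mathbb E[rq]=\|w\|^2-\|w_D^\star\|^2.\;} \tag{3}
$$

At $q=0$, $q=b_1$ and $q=w_D^\star$, the left side is the first, second and third expression in (2). Both gaps are therefore positive unless $r=0$. ∎

**Poisson example:** Let $Z\sim\operatorname{Pois}(\lambda)$, $\theta=\log\lambda$ and $D=2$, so that $b=(\lambda,\lambda^2+\lambda/2)^\top$. The second, third and fourth central moments are $\lambda$, $\lambda$ and $\lambda+3\lambda^2$. It follows that

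$$
w_2^\star=\frac{Z+\lambda}{2}\qquad\text{and}\qquad w=\frac{\lambda+(Z-\lambda)^2}{2}
$$

both satisfy (1), with variances $\lambda/4$ and $\lambda/4+\lambda^2/2$. The constant in (3) is thus $\lambda^2/2$. This is the excess variance that He and Wu find for the limiting ReinMax weight $w$.

## 4 Theory

We now apply the argument to singular systems, randomized weights, categorical variables and count distributions. The proofs are in Appendices A–C. We begin by removing the invertibility assumption.

**Proposition 4.1.** *An exact weight exists if and only if $Gc=b$ has a solution. For any solution $c$, the conclusions of Theorem 2.1 hold with $w_D^\star=v^\top c$. Consequently, any exact weight in $V_D$ is the optimal one.*

The last sentence means that a candidate polynomial needs only to be checked for exactness.

The singular case does occur. For $Z\sim\operatorname{Binomial}(2,\frac12)$ with the logit parameter, $\partial_\theta\mathbb Ef(Z)=(f(2)-f(0))/4$. The weight with values $\frac13,\frac23,\frac13$ at $0,1,2$ gives

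$$
\mathbb E[wf'(Z)]=\frac{f'(0)+4f'(1)+f'(2)}{12}.
$$

By Simpson's rule it is exact at order four, although there are only three support points.

Because Theorem 2.1 allows randomized weights, it also contains He and Wu's Proposition 4.3.

**Corollary 4.2.** *If $w$ is exact, then so is $\bar w=\mathbb E[w\mid Z]$, and*

$$
\operatorname{Var}w=\operatorname{Var}w_D^\star+\mathbb E\operatorname{Var}(w\mid Z)+\|\bar w-w_D^\star\|^2 .
$$

Next, let $Z=e_i\in\mathbb R^K$ with probability $p_i>0$, where $p=\operatorname{softmax}(\eta)$, and put $J=\operatorname{diag}(p)-pp^\top$. A matrix weight $W=W(Z)$, with values $W_i=W(e_i)$, is *quadratic-exact* if

$$
\mathbb E[W\nabla f(Z)]=\nabla_\eta\mathbb Ef(Z)
$$

for every polynomial $f$ of degree at most two. For $i\ne j$, let $\omega_{ij}=p_ip_j/(p_i+p_j)$. Define the matrix $L$ by $L_{ij}=-\omega_{ij}$ and $L_{ii}=\sum_{j\ne i}\omega_{ij}$.

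**Proposition 4.3.** *The equation $LC=J/2$ is solvable. Let $c_1^\top,\dots,c_K^\top$ be the rows of any solution, and set*

$$
W_i^\star e_i=\tfrac12(e_i-p),\qquad W_i^\star e_j=\frac{p_j}{p_i+p_j}(c_j-c_i)\quad(j\ne i).
$$

*Then $W^\star$ is quadratic-exact, and every quadratic-exact $W$ satisfies*

$$
\mathbb E\|W\|_F^2-\mathbb E\|W^\star\|_F^2=\mathbb E\|W-J\|_F^2-\mathbb E\|W^\star-J\|_F^2=\mathbb E\|W-W^\star\|_F^2 .
$$

This contains He and Wu's Proposition C.3. The formula is theirs. The proof observes that each row of $W^\star$ is the gradient of a quadratic, so (3) applies to it.

Finally we turn to count distributions. Write $(z)_j=z(z-1)\cdots(z-j+1)$. Each law below has factorial moments $m_j=\mathbb E(Z)_j$, mean $\mu=m_1$, and an associated constant $\beta<1$.

| Law | $\mathbb E u^Z$ | $m_j$ | $\beta$ |
|---|---|---|---|
| $\operatorname{Pois}(\lambda)$ | $e^{\lambda(u-1)}$ | $\lambda^j$ | $0$ |
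| $\operatorname{Binomial}(n,p)$ | $(1-p+pu)^n$ | $(n)_j\,p^j$ | $-\frac{p}{1-p}$ |
| $\operatorname{NegBin}(\alpha,p)$ | $\left(\frac{1-p}{1-pu}\right)^\alpha$ | $(\alpha+j-1)_j\left(\frac{p}{1-p}\right)^j$ | $p$ |

Here $\lambda,\alpha>0$ and $0<p<1$. Let $\theta$ be a smooth coordinate on the continuous parameters, and put $M(s)=\mathbb Ee^{sZ}$. Define coefficients $h_k$ by first differentiating at fixed $s$ and then changing variables:

$$
\frac{\partial_\theta\log M(s)}{s}=\sum_{k\ge0}h_kx^k,\qquad s=\log\frac{1+x}{1+\beta x}. \tag{4}
$$

**Proposition 4.4.** *Let $Q_k(z)=\sum_{j=0}^k(-1)^{k-j}\binom kj(z)_j/m_j$. For all three laws and every $D$, with $D\le n+1$ in the Binomial case,*

$$
\boxed{\;w_D^\star=\sum_{k=0}^{D-1}h_kQ_k(Z),\qquad \operatorname{Var}w_D^\star=\sum_{k=1}^{D-1}\frac{k!\,h_k^2}{(1-\beta)^k\,m_k}.\;} \tag{5}
$$

Raising the order by one thus adds one term to the weight and one nonnegative term to its variance. Appendix C.2 evaluates the coefficients and recovers all of He and Wu's weights for these families.

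## 5 Related Work

**Finite-order gradient estimators.** The closest work is He and Wu (2026), to whom the estimator, Theorem 2.1, Corollary 4.2 and the minimizer in Proposition 4.3 are due. They list Poisson weights through order four, and Binomial and Negative-Binomial weights through order three. They also derive the Poisson weights of orders two and three by quadrature, which (5) extends. Liu et al. (2023) introduced ReinMax, a quadratic-exact estimator for categorical variables. Hooper and Shekhovtsov (2026) derived minimum-variance estimators for integer and one-hot variables, and He and Wu identify these with the order-two weights.

**Minimum variance under linear constraints.** Identity (3) is a rearrangement of Pythagoras' theorem, and we claim no new principle. Certifying an unbiased estimator by its orthogonality to unbiased estimators of zero goes back to Lehmann and Scheffé (1950). Hansen and Jagannathan (1991) prove the same variance decomposition for stochastic discount factors. Score matching (Hyvärinen, 2005) uses a similar cancellation, in which a linear identity determines a squared distance up to a constant. The minimality of gradient fields is standard in optimal transport. Jankowiak and Obermeyer (2018) apply it to continuous pathwise derivatives, and Appendix B is a finite-order version of that idea.

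**Orthogonal polynomials.** Up to normalization, the $Q_k$ are the Charlier, Krawtchouk and Meixner polynomials, whose generating functions were treated together by Meixner (1934). Afendras, Papadatos and Papathanasiou (2011) use them for covariance identities and variance bounds. Appendix C rederives the classical facts that we need and applies them to gradient weights.

## 6 Discussion

**Limitations:** The proof in §3 streamlines the known least-squares argument and rests on the same orthogonality. Compared with He and Wu's proof, it drops the projection step and merges the norm, variance and auxiliary-randomness arguments. Compared with the textbook verification of a least-norm solution, its only saving is that all three gaps come from one display. We offer no simplification of He and Wu's bias bound, and (5) does not cover their Beta-Binomial weights. As in their theorem, the quantity minimized is the variance of $w$, which differs from that of $wf'(Z)$.

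**Conclusion:** An exact weight is optimal as soon as it is the derivative of one of the test functions. One difference of squares proves this for scalar, randomized and categorical weights. For the three count families, finding that weight amounts to truncating a power series.

## Appendix A: Singular Systems and Randomized Weights

### A.1 Proof of Proposition 4.1

The weight $v^\top c$ is exact precisely when $Gc=b$. The proof in §3 used only that $w_D^\star$ is exact and lies in $V_D$, so it applies to $v^\top c$ unchanged.

Conversely, let $w$ be exact. If $Ga=0$, then $\mathbb E(a^\top v)^2=a^\top Ga=0$, and so $a^\top b=\mathbb E[w\,a^\top v]=0$. Thus $b$ is orthogonal to the kernel of the symmetric matrix $G$, and lies in its range. ∎

### A.2 Proof of Corollary 4.2

Since $v$ is a function of $Z$, we have $\mathbb E[\bar wv]=\mathbb E[wv]=b$. Take expectations in

$$
\mathbb E[r^2\mid Z]=\operatorname{Var}(w\mid Z)+(\bar w-w_D^\star)^2
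$$

and substitute the result into (2). ∎

## Appendix B: The Categorical Weight

**Proof of Proposition 4.3.** The identity $a^\top La=\sum_{i<j}\omega_{ij}(a_i-a_j)^2$ shows that the kernel of the symmetric matrix $L$ consists of the constant vectors. The columns of $J$ sum to zero, so $LC=J/2$ is solvable.

*Exactness.* We have $\nabla_\eta p_j=Je_j=p_j(e_j-p)$. On the support, $z_j^2=z_j$ and $z_iz_j=0$ for $i\ne j$. The required gradients for $f=z_j^2$, $z_iz_j$ and $z_j$ are therefore $Je_j$, $0$ and $Je_j$. The corresponding values of $\mathbb E[W^\star\nabla f(Z)]$ are

$$
\begin{aligned}
2p_jW_j^\star e_j&=Je_j,\\
p_iW_i^\star e_j+p_jW_j^\star e_i&=\omega_{ij}(c_j-c_i)+\omega_{ij}(c_i-c_j)=0,\\
\sum_ip_iW_i^\star e_j&=\tfrac12Je_j+\sum_{i\ne j}\omega_{ij}(c_j-c_i)=\tfrac12Je_j+(LC)^\top e_j=Je_j .
\end{aligned}
$$

Together with the constants, these monomials span the quadratics.

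*Optimality.* Put $t_{ij}=c_j-W_i^\star e_j\in\mathbb R^K$. For $i\neq j$,

$$
t_{ij}=\frac{p_ic_j+p_jc_i}{p_i+p_j}=t_{ji}.
$$

Hence row $m$ of $W^\star(Z)$ is the gradient at $Z$ of the quadratic

$$
F_m(z)=\sum_j(c_j)_m\,z_j-\tfrac12\sum_{i,j}(t_{ij})_m\,z_iz_j .
$$

Let $w$ and $w^\star$ be the $m$th rows of $W$ and $W^\star$. Both matrices are exact, so $\mathbb E[(w-w^\star)\cdot q]=0$ whenever $q=\nabla f(Z)$ with $f$ of degree at most two. As in (3), $\mathbb E|w-q|^2-\mathbb E|w^\star-q|^2$ is the same for all such $q$. Take $q=0$, then $q=Je_m$ (the gradient of a linear function), then $q=\nabla F_m(Z)=w^\star$. Summing over $m$ gives the claim. ∎

## Appendix C: Closed Forms at Every Order

### C.1 Proof of Proposition 4.4

For all three laws, $M$ is jointly analytic in $s$ and the continuous parameters near $s=0$. We may therefore differentiate its Taylor series term by term. Since $\log M(0)=0$ for every $\theta$, the left side of (4) is analytic at $s=0$. The change of variables in (4) has inverse

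$$
x=\frac{e^s-1}{1-\beta e^s}=\frac{s}{1-\beta}+O(s^2),
$$

so the $h_k$ are well defined.

Differentiate each generating function $\mathbb Eu^Z$ in the table $j$ times, multiply by $u^j$, and set $u=e^s$. In every case,

$$
\mathbb E[(Z)_je^{sZ}]=m_j\left(\frac{(1-\beta)e^s}{1-\beta e^s}\right)^jM(s)=m_j(1+x)^jM(s).
$$

The binomial theorem then gives

$$
\mathbb E[Q_k(Z)e^{sZ}]=x^kM(s). \tag{6}
$$

*The weight.* Let $w=\sum_{k<D}h_kQ_k(Z)$. By (6) and (4),

$$
s\,\mathbb E[we^{sZ}]=sM(s)\sum_{k<D}h_kx^k=\partial_\theta M(s)+O(s^{D+1}).
$$

Comparing the coefficients of $s,\dots,s^D$ gives (1). Since $w\in V_D$, Proposition 4.1 shows that $w=w_D^\star$.

*The variance.* The right side of (6) is $s^k/(1-\beta)^k+O(s^{k+1})$. Thus

$$
\mathbb E[Q_k(Z)Z^j]=0\quad(j<k),\qquad \mathbb E[Q_k(Z)Z^k]=\frac{k!}{(1-\beta)^k}.
$$

The polynomial $Q_k$ has degree $k$ and leading coefficient $1/m_k$. The $Q_k$ are therefore orthogonal, with $\|Q_k\|^2=k!/((1-\beta)^km_k)$. As $Q_0=1$, the variance formula follows. ∎

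### C.2 The Coefficients

For the Poisson log-rate and the Binomial logit, the score is $Z-\mu=\mu Q_1(Z)$. By (6), $\partial_\theta\log M=\mu x$. For the Negative-Binomial logit, the score and this derivative both carry an extra factor $1-p$. For $\theta=\log\alpha$, we have $\partial_\theta\log M=\log M=\alpha\log(1+px)$. Using

$$
\frac xs=\frac1{1-\beta}\left(1+\frac{1+\beta}{2}x-\frac{(1-\beta)^2}{12}x^2+O(x^3)\right),
$$

we obtain the following values.

| Law and parameter | $\sum_kh_kx^k$ | $h_0$ | $h_1$ | $h_2$ |
|---|---|---|---|---|
| Poisson, $\log\lambda$ | $\lambda x/s$ | $\lambda$ | $\frac\lambda2$ | $-\frac{\lambda}{12}$ |
| Binomial, $\operatorname{logit}p$ | $npx/s$ | $np(1-p)$ | $\frac{np(1-2p)}2$ | $-\frac{np}{12(1-p)}$ |
| NegBin, $\operatorname{logit}p$ | $\alpha px/s$ | $\mu$ | $\frac{\mu(1+p)}2$ | $-\frac{\mu(1-p)^2}{12}$ |
| NegBin, $\log\alpha$ | $\alpha\log(1+px)/s$ | $\mu$ | $\frac\mu2$ | $-\frac{\mu(1+p)}{12}$ |

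With $Q_1=z/\mu-1$ and $Q_2=z(z-1)/m_2-2z/\mu+1$, these give the order-two and order-three weights of He and Wu.

For the Poisson law, $x/\log(1+x)=\int_0^1(1+x)^t\,dt$. Hence $h_k=\lambda g_k$, where

$$
g_k=\int_0^1\binom tk\,dt=1,\ \tfrac12,\ -\tfrac1{12},\ \tfrac1{24},\ \dots
$$

are the Gregory coefficients. Formula (5) becomes

$$
\operatorname{Var}w_D^\star=\sum_{k=1}^{D-1}k!\,g_k^2\,\lambda^{2-k}.
$$

At $D=4$ this equals $\frac\lambda4+\frac1{72}+\frac1{96\lambda}$, in agreement with their Appendix E.1.
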